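\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, amsfonts}
\usepackage{hyperref}
\numberwithin{equation}{section}

\title{On the diffusions for which a double barrier strategy is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\maketitle

\begin{abstract}
We study the bail-out dividend problem for a regular diffusion on the real line, with a finite discounted maximal moment, whose drift $\mu$ and volatility $\sigma$ are evaluated at the uncontrolled surplus. We ask for which diffusions a double barrier strategy is optimal among all admissible strategies. If $\mu/\sigma^2$ is constant, optimality at a single capital injection cost forces a Brownian motion with drift. For general coefficients, optimality on an interval of costs does so. For constant volatility and a single cost there is an infinite-dimensional family of other solutions, and we describe it completely. A square integrable function on $(0,a)$ extends to a drift for which the barrier $a$ is optimal at some cost if and only if it satisfies one scalar equation in the bivariate $q$-scale function. The extension is unique, and it is almost periodic in the sense of Stepanov. A Jacobi elliptic drift gives an explicit example.
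\end{abstract}

\section{Introduction}

Double barrier strategies solve the bail-out dividend problem when the surplus is a spectrally negative L\'evy process \cite{APP07}, and also for L\'evy processes with two-sided jumps, under mild conditions \cite{Nob21}. Zhu \cite{Zhu22} studied their expected net present values (NPVs) for regular diffusions by means of a bivariate $q$-scale function, and named the lack of spatial homogeneity as the main obstacle. This suggests a converse question. If a double barrier strategy is optimal, must the surplus be spatially homogeneous? If it need not be, what takes the place of homogeneity?

We work in the model as it is defined in \cite{Zhu22}. The surplus $X$ is an uncontrolled diffusion, and the controlled reserve is $U=X-D+R$, where $D$ and $R$ are the cumulative dividends and injections. Thus the coefficients are evaluated at $X$. This differs from the feedback model of \cite{SLG84,YW12,Fer19}, in which they are evaluated at $U$. The formula for the expected NPV in \cite{Zhu22} belongs to the feedback model (Remark \ref{R1}), so we begin by computing the one that belongs to $U=X-D+R$. It leads to a criterion for optimality: a certain ratio of scale functions must be the same on every window $[y,y+a]$.

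Our main results solve this equation in two classes of models, with opposite outcomes. Among time-changed Brownian motions with drift, that is, when $\mu/\sigma^2$ is constant, one optimal barrier already forces constant coefficients (Theorem \ref{T.rigid}). When $\sigma$ is constant, the drift can be prescribed on $(0,a)$ subject to a single scalar equation, and this determines it on the whole line (Theorem \ref{T.class}). For instance, every square integrable function that is symmetric about $a/2$ is allowed. All the resulting drifts are almost periodic in the sense of Stepanov (Theorem \ref{T.ap}). So for constant volatility, optimality of a double barrier does not imply homogeneity, but it does imply almost periodicity. For general $(\mu,\sigma)$ we prove that optimality on an interval of costs forces constant coefficients. At a single cost we have only the criterion in that generality.

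The closest control results are the following. De Angelis, Ekstr\"om and Olofsson \cite{DEO24} treat the model with uncontrolled coefficients, without injections, and find a moving optimal barrier. Noba \cite{Nob26} treats injections for general Markov additive processes. For dividends paid at renewal times, he characterizes the optimal state-dependent barriers by Laplace transforms of hitting times. Our criterion is a statement of the same kind and serves here as a tool. Its proof uses the level-by-level decomposition of a singular control \cite{GT08} and a first-order verification argument in the style of \cite{BR01}. Mayerhofer \cite{May19} proved a related rigidity theorem: the maximum before a drawdown is exponential for \emph{every} drawdown size only if $\mu/\sigma^2$ is constant. Our main results assume information at one window length only.

For constant volatility the criterion turns out to say that the drift is carried to its own translate by the classical B\"acklund transformation of the modified Korteweg--de Vries equation (see \cite{AS06}). Analogous equations for Schr\"odinger potentials and for closed curves were studied in \cite{FMRS02} and \cite{BBT22}, where elliptic solutions were found. Those works suggested our elliptic example. We know of no earlier description of all solutions of the present problem. The two main steps are an a priori bound, which shows that the continuation of the drift never blows up, and a reduction to a Jacobi matrix covered by the theorem of Sodin and Yuditskii \cite{SY97}.

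Section \ref{sec2} fixes the notation and the strategies. Section \ref{sec3} contains the results and their proofs, and Section \ref{sec4} treats examples.

\section{Preliminaries}\label{sec2}

\subsection{Bivariate \textit{q}-scale functions}

Fix $q>0$. On a filtered probability space satisfying the usual conditions, let
\[
X_t=x+\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dB_s .
\]

\begin{assumption}[Regularity]\label{A.1}
The function $\sigma$ is continuous and positive on $\R$, and $\mu\in L^2_{\rm loc}(\R)$.
\end{assumption}

The equation then has a weak solution up to explosion, unique in law. Drifts that agree almost everywhere are identified. Put $p=2q/\sigma^2$ and $s'(x)=\exp(-\int_0^x2\mu/\sigma^2)$. The eigenfunction equation $\frac12\sigma^2u''+\mu u'=qu$ reads
\begin{equation}\label{SL}
(u'/s')'=p\,u/s' .
\end{equation}
Let $\phi^+$ and $\phi^-$ be its increasing and decreasing fundamental solutions. The hitting time $\tau_y$ of $y$ satisfies $\E_x[e^{-q\tau_y}]=\phi^+(x)/\phi^+(y)$ for $x\le y$, and $\E_x[e^{-q\tau_y}]=\phi^-(x)/\phi^-(y)$ for $x\ge y$.

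\begin{assumption}[Integrability]\label{A.2}
$\int_0^\infty dy/\phi^+(y)+\int_{-\infty}^0dy/\phi^-(y)<\infty$.
\end{assumption}

This says that $X$ does not explode and that $\E_x\int_0^\infty e^{-qt}\sup_{s\le t}|X_s|\,dt<\infty$.

As in \cite{Zhu22}, but with the index $q$ omitted, let
\[
W(x,y)=\frac{\phi^+(x)\phi^-(y)-\phi^-(x)\phi^+(y)}{c_q},\qquad W^1=\partial_1W,\qquad W^{12}=\partial_1\partial_2W,
\]
where $c_q>0$ is chosen so that $W^1(y,y)=s'(y)$. We also set
\[
Z(x,y)=\frac{W^1(y,x)}{s'(y)} .
\]
Then $Z(\cdot,y)$ is the solution of \eqref{SL} with value $1$ and slope $0$ at $y$. It decreases strictly to the left of $y$ and increases strictly to the right. By \eqref{SL}, and by comparing Cauchy data at $y$,
\begin{equation}\label{Zid}
\partial_2Z(x,y)=\frac{p(y)W(y,x)}{s'(y)},\qquad u(x)=Z(x,y)u(y)+\frac{W(x,y)}{s'(y)}u'(y)
\end{equation}
for every solution $u$. In particular, for $a>0$,
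\begin{equation}\label{growth}
\phi^-(y)\ge Z(y,y+a)\,\phi^-(y+a),\qquad \phi^+(y+a)\ge Z(y+a,y)\,\phi^+(y).
\end{equation}

\subsection{The expected NPVs under the bail-out setting}

A strategy $\pi=(D,R)$ is a pair of adapted, non-decreasing, right-continuous processes with $D_{0-}=R_{0-}=0$. For $x\ge0$ and a unit injection cost $\varphi>1$, put
\[
V_D^\pi(x)=\E_x\int_{[0,\infty)}e^{-qt}dD_t,\quad V_R^\pi(x)=\E_x\int_{[0,\infty)}e^{-qt}dR_t,\quad V^\pi=V_D^\pi-\varphi V_R^\pi .
\]
The strategy is \emph{admissible} if $X-D+R\ge0$ and $V_R^\pi(x)<\infty$. In that case
\begin{equation}\label{budget}
V_D^\pi(x)\le V_R^\pi(x)+q\,\E_x\int_0^\infty e^{-qt}X_t\,dt<\infty .
\end{equation}
It is \emph{optimal} if it is admissible and maximizes $V^\pi(x)$ over all admissible strategies.

\subsection{Construction of the barrier strategies}

Let $b$ be an increasing homeomorphism of $\R$ with $b(y)>y$. The strategy $\pi_b$ keeps the net payout $Y=D-R$ in the region $Y\le X\le b(Y)$, as follows.
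\begin{enumerate}
\item Pay $y_0=\max\{0,b^{-1}(x)\}$ at time $0$.
\item Until $X=Y$, pay dividends so that $Y$ is the larger of its value at the start of this step and the running maximum of $b^{-1}(X)$ during this step.
\item Until $X=b(Y)$, inject capital so that $Y$ is the running minimum of $X$ during this step. Then return to step 2.
\end{enumerate}
The steps do not accumulate, because $X$ is continuous. The \emph{double barrier strategy} $\pi_a$ is the case $b(y)=y+a$ with $a>0$. For it, $U=X-Y$ is the two-sided reflection of the path of $X$ in $[0,a]$.

\section{Main results: optimality of double barrier strategies}\label{sec3}

\subsection{The expected NPVs and a criterion for optimality}

\begin{proposition}\label{P.npv}
Under Assumptions \ref{A.1} and \ref{A.2}, for $x\ge0$ we have, with values in $[0,\infty]$,
\begin{align*}
V_D^{\pi_b}(x)&=y_0+\frac{\phi^+(x)}{c_q}\int_{y_0}^\infty\frac{\phi^-(y)\,dy}{W(b(y),y)}+\frac{\phi^-(x)}{c_q}\int_{-\infty}^{y_0}\frac{\phi^+(y)\,dy}{W(b(y),y)},\\
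V_R^{\pi_b}(x)&=\frac{\phi^+(x)}{c_q}\int_{y_0}^\infty\frac{\phi^-(b(y))\,dy}{W(b(y),y)}+\frac{\phi^-(x)}{c_q}\int_{-\infty}^{y_0}\frac{\phi^+(b(y))\,dy}{W(b(y),y)} .
\end{align*}
\end{proposition}

\begin{proof}
During each step $Y$ is continuous and monotone. A change of variables shows that $\int_{(0,\infty)}e^{-qt}dD_t$ is the integral over $y$ of the sum of $e^{-qt}$ over the times at which $Y$ passes the level $y$ upwards. The same holds for $R$ and downward passages.

Fix $y\ne y_0$. Upward passages occur when $X$ exceeds $b(y)$, and downward passages when $X$ falls below $y$. Since $X$ enters both sides of its starting point immediately, these times are almost surely the alternate hitting times of $b(y)$ and $y$. The first one is $\tau_{b(y)}$ if $y>y_0$, and $\tau_y$ if $y<y_0$. A round trip has Laplace transform
\[
\ell(y)=\frac{\phi^+(y)}{\phi^+(b(y))}\cdot\frac{\phi^-(b(y))}{\phi^-(y)},\qquad\text{and}\qquad 1-\ell(y)=\frac{c_qW(b(y),y)}{\phi^+(b(y))\phi^-(y)} .
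\]
By the strong Markov property the expected sums are geometric series with ratio $\ell(y)$. Summing them and applying Tonelli's theorem gives the formulas.
\end{proof}

\begin{remark}\label{R1}
Theorem 1 of \cite{Zhu22} in its own terms, namely formula (3.6) there, involves the coefficients on $[0,a]$ only. It gives the NPV of the reflected equation with coefficients $\mu(U),\sigma(U)$, because its proof restarts $X$ from the current value of $U$. The two NPVs differ in general. Take $\sigma=1$ and a smooth, bounded, non-increasing drift $\mu\not\equiv0$ that vanishes on $(-\infty,1]$. By \eqref{budget},
\[
V_D^{\pi_a}(0)\le V_R^{\pi_a}(0)+\E_0\int_0^\infty e^{-qt}\mu(X_t)\,dt,
\]
and the last term is negative and independent of $a$. For $a\le1$, formula (3.6) of \cite{Zhu22} gives $V_D-V_R=-\tanh(a\sqrt{q/2})/\sqrt{2q}$ at $x=0$, which tends to $0$ with $a$.
\end{remark}

\begin{proposition}\label{P.crit}
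Let Assumptions \ref{A.1} and \ref{A.2} hold, and fix $x\ge0$. The strategy $\pi_a$ is optimal if and only if
\begin{equation}\label{crit}
Z(y,y+a)=\varphi\qquad\text{for all }y\in\R .
\end{equation}
In particular, optimality does not depend on $x$.
\end{proposition}

\begin{proof}
Suppose that $\pi_a$ is optimal. Take $\eta\in C_c^1(\R\setminus\{y_0\})$ and $b_\varepsilon(y)=y+a+\varepsilon\eta(y)$. For small $|\varepsilon|$ this defines an admissible strategy with the same $y_0$. By \eqref{Zid}, every solution $u$ of \eqref{SL} satisfies
\[
\frac{\partial}{\partial v}\,\frac{u(y)-\varphi u(v)}{W(v,y)}=\frac{u(y)s'(v)}{W(v,y)^2}\,\bigl(\varphi-Z(y,v)\bigr),\qquad v>y .
\]
By Proposition \ref{P.npv}, the derivative of the NPV at $\varepsilon=0$ is therefore the integral of $\eta(y)(\varphi-Z(y,y+a))$ against a positive density. It vanishes for every $\eta$, and \eqref{crit} follows by continuity.

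Conversely, assume \eqref{crit}. Then $\ell(y)\le1/\varphi$ by \eqref{growth}. The geometric series in the previous proof and Assumption \ref{A.2} show that $\pi_a=(D^a,R^a)$ is admissible. With $Y=D^a-R^a$, put
\[
\Lambda_t=e^{-qt}Z(X_t,Y_t+a).
\]
Since $Y\le X\le Y+a$, we have $e^{-qt}\le\Lambda_t\le\varphi e^{-qt}$. The lower bound is attained when dividends are paid, and the upper bound when capital is injected.

The function $Z(x,v)$ is a combination of $\phi^+(x)$ and $\phi^-(x)$ with coefficients that are $C^1$ in $v$, and the processes $e^{-qt}\phi^\pm(X_t)$ are local martingales. Also $\partial_2Z(v,v)=0$. Integration by parts shows that $\Lambda+K$ is a local martingale, where
\[
K_t=\int_0^te^{-qs}\,\partial_2Z(Y_s,Y_s+a)\,dR^a_s .
\]
The process $K$ is continuous and non-decreasing, and $dK$ is carried by $\{X=Y\}$. As $\Lambda$ is bounded and tends to $0$, localization gives $\E_xK_\infty\le\varphi$ and $\Lambda_t=\E_x[K_\infty-K_t\mid\mathcal F_t]$. By optional projection, $\E_x\int\Lambda\,dA=\E_x\int A\,dK$ for every adapted, non-decreasing, right-continuous $A$ with $A_{0-}=0$. Hence, for an admissible $\pi=(D,R)$,
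\[
V^\pi(x)\le\E_x\int\Lambda\,(dD-dR)=\E_x\int(D-R)\,dK\le\E_x\int Y\,dK .
\]
The last step uses $D-R\le X=Y$ on the support of $dK$. For $\pi=\pi_a$ both inequalities are equalities.
\end{proof}

For constant coefficients, $Z(y,y+a)$ does not depend on $y$ and increases from $1$ to $\infty$ with $a$. So each cost has exactly one optimal barrier, as is well known. We now look for the other solutions of \eqref{crit}.

\subsection{Rigidity}

\begin{theorem}\label{T.rigid}
Let Assumptions \ref{A.1} and \ref{A.2} hold. Each of the following conditions implies that $\mu$ and $\sigma$ are constant.
\begin{enumerate}
\item[(i)] The ratio $\mu/\sigma^2$ is constant, and a double barrier strategy is optimal for one cost $\varphi>1$.
\item[(ii)] For every cost in some open interval, a double barrier strategy is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $c=\mu/\sigma^2$ and $P=p+c^2$. The substitution $v=e^{cx}u$ turns \eqref{SL} into $v''=Pv$. Let $S(y)$ be the matrix that sends $(v,v')(y)$ to $(v,v')(y+a)$, and put $f=S_{12}$. Then $\det S=1$ and $f\ge a$. With $P_+=P(y+a)$ and $P_-=P(y)$,
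\[
S_{11}'=S_{21}-P_-f,\qquad f'=S_{22}-S_{11},\qquad S_{22}'=P_+f-S_{21}.
\]
Inverting $S$ gives $Z(y,y+a)=e^{ca}(S_{22}-cf)$. So \eqref{crit} says that $S_{22}=\tilde\varphi+cf$, where $\tilde\varphi=\varphi e^{-ca}$. Then $S_{11}=S_{22}-f'$ and $S_{21}=P_+f-cf'$. The first differential equation and $\det S=1$ become
\begin{equation}\label{two}
(P_+-P_-)f=2cf'-f'',\qquad P_+f^2=(\tilde\varphi+cf)^2-1-\tilde\varphi f' .
\end{equation}
By the first of these, the function
\[
H(y)=\int_y^{y+a}P+\frac{f'(y)}{f(y)}-2c\log f(y)\qquad\text{satisfies}\qquad H'=-(f'/f)^2 .
\]

Since $Z\ge1$, we have $W(v,y)\ge s(v)-s(y)$ for $v\ge y$. By \eqref{Zid},
\begin{equation}\label{phiint}
\varphi-1=\int_y^{y+a}\frac{p(v)W(v,y)}{s'(v)}\,dv\ge\Bigl(\int_0^{a/2}e^{2ct}dt\Bigr)\int_{y+a/2}^{y+a}p .
\end{equation}
Thus $\int_y^{y+a}P$ is bounded in $y$. By Gronwall's lemma $S$ is bounded, and hence so are $f$, $f'$ and $H$. It follows that $f'\in L^2(\R)$.

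Choose $y_n\to+\infty$ such that $f(y_n)$ converges, say to $f_\infty$. Then $f(y_n+\cdot)\to f_\infty$ locally uniformly and $f'(y_n+\cdot)\to0$ in $L^2_{\rm loc}$. By the second identity in \eqref{two}, $P(y_n+\cdot)$ converges in $L^2_{\rm loc}$ to a constant $k^2\ge c^2$. Solutions of $v''=Pv$ depend continuously on $P\in L^1$. Passing to the limit in $f$ and in the equality in \eqref{phiint} gives
\[
f_\infty=\frac{\sinh ka}{k},\qquad \varphi-1=(k^2-c^2)\int_0^ae^{ct}\,\frac{\sinh kt}{k}\,dt .
\]
The last expression is strictly increasing in $k^2\ge c^2$. So $k^2$, $f_\infty$ and $H(+\infty)=ak^2-2c\log f_\infty$ depend only on $a,c,\varphi$. The same argument gives the same value for $H(-\infty)$. Hence $f'\equiv0$, and $P$ is constant by \eqref{two}.

(ii) The function $F(a)=Z(0,a)$ is continuous and strictly increasing for $a>0$. By \eqref{crit} there is an open interval $I$ with $Z(v-a,v)=F(a)$ for all $a\in I$ and $v\in\R$. Inserting this in \eqref{SL}, we get
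\[
F''(a)=\frac{2\mu(x)}{\sigma^2(x)}F'(a)+p(x)F(a)\qquad\text{for almost all }(x,a)\in\R\times I .
\]
Suppose that $F'/F$ were constant on $I$. For $v'$ close to $v$, the solutions $Z(\cdot,v)$ and $Z(\cdot,v')$ would be proportional on an interval, and hence everywhere. This is impossible, since their minima are at different points. So $F$ and $F'$ are linearly independent on $I$, and $\mu/\sigma^2$ and $p$ are constant.
\end{proof}

\subsection{Classification for constant volatility}

From now on $\sigma$ is constant. Dividing $\mu$ and $q$ by $\sigma^2$ does not change \eqref{SL}, so we take $\sigma=1$. Fix $a>0$, and put $\kappa=\sqrt{2q}$ and $g(x)=\int_0^x\mu$. We call $\mu\in L^2_{\rm loc}(\R)$ \emph{balanced} if Assumption \ref{A.2} holds and $\pi_a$ is optimal for some $\varphi>1$.

For $z\in\mathbb C$ consider the system
\begin{equation}\label{dirac}
\Psi'=L\Psi,\qquad L(y,z)=\begin{pmatrix}\mu(y)&z\\ z&-\mu(y)\end{pmatrix}.
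\end{equation}
For $z\neq0$ its solutions are $\Psi=e^g(u,u'/z)^\top$ with $(e^{2g}u')'=z^2e^{2g}u$. At $z=\kappa$ this is \eqref{SL}. Let $T(y,z)$ be the matrix that sends $\Psi(y)$ to $\Psi(y+a)$. It has determinant $1$, and
\begin{equation}\label{lax}
\partial_yT=L(y+a,z)\,T-T\,L(y,z).
\end{equation}
At $z=\kappa$ its entries are positive. Comparing Cauchy data gives
\begin{equation}\label{entries}
\begin{aligned}
T_{11}&=e^{g(y+a)-g(y)}Z(y+a,y),& T_{12}&=\kappa\, e^{g(y+a)+g(y)}W(y+a,y),\\
T_{21}&=\kappa^{-1}e^{g(y+a)+g(y)}W^{12}(y,y+a),& T_{22}&=e^{g(y)-g(y+a)}Z(y,y+a).
\end{aligned}
\end{equation}
With $\mu_+=\mu(y+a)$ and $\mu_-=\mu(y)$, equation \eqref{lax} reads
\begin{equation}\label{lax2}
\begin{aligned}
T_{11}'&=(\mu_+-\mu_-)T_{11}+z(T_{21}-T_{12}),& T_{12}'&=(\mu_++\mu_-)T_{12}+z(T_{22}-T_{11}),\\
T_{21}'&=-(\mu_++\mu_-)T_{21}+z(T_{11}-T_{22}),& T_{22}'&=-(\mu_+-\mu_-)T_{22}+z(T_{12}-T_{21}).
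\end{aligned}
\end{equation}

The classification rests on the following system for $\mu$, a function $w\in H^1_{\rm loc}$ and a constant $\rho>0$:
\begin{equation}\label{back}
\mu(y+a)+\mu(y)=2\rho\sinh w(y),\qquad \mu(y+a)-\mu(y)=w'(y).
\end{equation}
If \eqref{back} holds on an interval, then by \eqref{lax2} the matrix
\[
N(y,z)=\begin{pmatrix}\rho e^{w(y)}&z\\ z&\rho e^{-w(y)}\end{pmatrix}
\]
solves \eqref{lax} there, for every $z$. Differentiation also shows that the quantities
\begin{equation}\label{cons}
\gamma=\int_y^{y+a}\mu-w(y),\qquad \mathcal E=\int_y^{y+a}\mu^2-2\rho\cosh w(y)
\end{equation}
do not depend on $y$. The two terms of $\mathcal E$ have opposite signs, so its conservation alone gives no bound. The next lemma supplies what is missing.

\begin{lemma}\label{L.apriori}
Suppose that $\mu\in L^2(y,y+a)$ and that $T(y,\kappa)$ is a multiple of $N(y,\kappa)$. With $\mathcal E$ as in \eqref{cons},
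\[
\rho e^{|w(y)|}\le3(\mathcal E+\rho)+2\kappa^2a+\frac{3\pi^2}{2a}.
\]
\end{lemma}

\begin{proof}
For $f\in H^1(y,y+a)$ let $Q_\pm(f)=\int_y^{y+a}\bigl((f'\mp\mu f)^2+\kappa^2f^2\bigr)$. Let $\Psi$ be a real solution of \eqref{dirac} at $z=\kappa$. Integration by parts shows that $\Psi_1$ minimizes $Q_+$, and $\Psi_2$ minimizes $Q_-$, among functions with the same boundary values. Both minima equal $\kappa[\Psi_1\Psi_2]_y^{y+a}$.

Let $\theta(t)=\pi(t-y)/(2a)$. Then $\cos\theta$ has boundary values $(1,0)$ and $\sin\theta$ has boundary values $(0,1)$. Computing the four minima from $T$, we get
\begin{align*}
Q_+(\cos\theta)+Q_-(\sin\theta)&\ge\kappa\frac{T_{11}}{T_{12}}+\kappa\frac{T_{11}}{T_{21}}=2\rho e^{w(y)},\\
Q_+(\sin\theta)+Q_-(\cos\theta)&\ge\kappa\frac{T_{22}}{T_{12}}+\kappa\frac{T_{22}}{T_{21}}=2\rho e^{-w(y)}.
\end{align*}
The left sides equal $\int(\mu^2+\theta'^2\pm2\mu\theta'\sin2\theta+\kappa^2)$. Each is at most $\frac32\int\mu^2+3\pi^2/(4a)+\kappa^2a$. Since $\int\mu^2\le\mathcal E+\rho+\rho e^{|w(y)|}$, the claim follows.
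\end{proof}

The function $W$ on $[0,a]^2$, and the matrix $T(0,z)$, depend only on the restriction of $\mu$ to $(0,a)$. So they are defined for every $\nu\in L^2(0,a)$.

\begin{theorem}\label{T.class}
Let $\sigma=1$ and $a,q>0$.
\begin{enumerate}
\item[(i)] Restriction to $(0,a)$ is a bijection from the set of balanced drifts onto the set of $\nu\in L^2(0,a)$ for which
\begin{equation}\label{seed}
W^{12}(0,a)=2q\,W(a,0).
\end{equation}
The corresponding cost is $\varphi=Z(0,a)$. The drift is recovered from $\nu$ by solving \eqref{back} with
\begin{equation}\label{init}
\rho=\frac{\kappa\sqrt{T_{11}T_{22}}}{T_{12}},\qquad e^{2w(0)}=\frac{T_{11}}{T_{22}},\qquad\text{where }T=T(0,\kappa).
\end{equation}
The functions $w$ and $y\mapsto\int_y^{y+a}\mu^2$ are bounded on $\R$.
\item[(ii)] If moreover $\nu\in H^1(0,a)$ and $\nu(0)+\nu(a)=2\rho\sinh w(0)$, then $\mu$ is bounded and uniformly continuous.
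\item[(iii)] Every $\nu\in L^2(0,a)$ with $\nu(a-x)=\nu(x)$ satisfies \eqref{seed}. Those that also satisfy the hypotheses of (ii) are dense among these symmetric functions.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $z=\kappa$.

(i) Let $\mu$ be balanced. By \eqref{crit}, \eqref{entries} and \eqref{lax2},
\[
0=\frac{d}{dy}Z(y,y+a)=\kappa\, e^{g(y+a)-g(y)}\,(T_{12}-T_{21}).
\]
So $T_{12}\equiv T_{21}$, which at $y=0$ is \eqref{seed}. Adding the equations for $T_{12}$ and $T_{21}$ shows that their common value is a constant $\beta>0$. As $\det T=1$, we can write $T_{11}=\sqrt{1+\beta^2}\,e^{w}$ and $T_{22}=\sqrt{1+\beta^2}\,e^{-w}$. With $\rho=\kappa\sqrt{1+\beta^2}/\beta$, this means
\begin{equation}\label{TN}
T(y,\kappa)=\frac{\beta}{\kappa}\,N(y,\kappa).
\end{equation}
The equations for $T_{11}$ and $T_{12}$ now give \eqref{back}, and \eqref{init} holds.

The system \eqref{back} can be solved by steps. To the right it reads
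\[
w'(y)=2\rho\sinh w(y)-2\mu(y),\qquad \mu(y+a)=2\rho\sinh w(y)-\mu(y),
\]
and to the left it reads
\[
w'(y)=2\mu(y+a)-2\rho\sinh w(y),\qquad \mu(y)=2\rho\sinh w(y)-\mu(y+a).
\]
On each step the first equation is an ordinary differential equation for $w$ with a known $L^2$ forcing term, and the second then gives $\mu$ on the next window. So $\nu$ determines $\mu$.

Conversely, let $\nu$ satisfy \eqref{seed}. Define $\rho$ and $w(0)$ by \eqref{init}, and put $\beta=T_{12}(0,\kappa)$. Then \eqref{TN} holds at $y=0$. Solve \eqref{back} by steps on the maximal interval on which $w$ stays finite. Both sides of \eqref{TN} solve the linear equation \eqref{lax}, so \eqref{TN} holds on this interval. Since $\mathcal E$ is constant, Lemma \ref{L.apriori} bounds $w$ there. The interval is therefore $\R$, and \eqref{cons} bounds $\int_y^{y+a}\mu^2$. By \eqref{entries} and \eqref{TN},
\[
Z(y,y+a)=\sqrt{1+\beta^2}\,e^{\gamma},\qquad Z(y+a,y)=\sqrt{1+\beta^2}\,e^{-\gamma}.
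\]
Both are constants, and both exceed $1$ because $Z>1$ off the diagonal. By \eqref{growth}, $\phi^+$ grows at least exponentially at $+\infty$, and $\phi^-$ does so at $-\infty$. Thus Assumption \ref{A.2} holds, and $\mu$ is balanced by Proposition \ref{P.crit}.

(ii) By the first equation in \eqref{back}, $\mu$ is in $H^1$ on every window $(na,(n+1)a)$, and its jumps at the points $na$ all have the same size. The hypothesis says that the jump at $a$ is zero. So $\mu\in H^1_{\rm loc}$. Differentiating and using $\mu_\pm=\rho\sinh w\pm w'/2$, we find that
\[
\int_y^{y+a}(\mu'^2+\mu^4)-\rho\,w'(y)^2\cosh w(y)-4\rho^3\int_0^{w(y)}\sinh^3t\,dt
\]
is constant. For every $\varepsilon>0$,
\[
w'(y)^2\le4\max_{[y,y+a]}\mu^2\le\varepsilon\int_y^{y+a}\mu'^2+C_\varepsilon\int_y^{y+a}\mu^2 .
\]
With the bounds from (i), this shows that $\int_y^{y+a}\mu'^2$ is bounded in $y$, which proves (ii).

(iii) Since $L$ is symmetric, the transpose of $T(0,\kappa)$ is the corresponding matrix for $\nu(a-\cdot)$. For symmetric $\nu$ this gives $T_{12}=T_{21}$, which is \eqref{seed}.

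The functional $G(\nu)=2\rho\sinh w(0)=\kappa(T_{11}-T_{22})/T_{12}$ is continuous on $L^2(0,a)$. Take symmetric $\nu,\eta\in H^1(0,a)$ with $\eta(0)=1$, and let $t_0=|\nu(0)|+|G(\nu)|+1$. If $\|\eta\|_{L^2}$ is small enough, then $2\nu(0)+2t-G(\nu+t\eta)$ changes sign on $[-t_0,t_0]$. At a zero, $\nu+t\eta$ satisfies the hypotheses of (ii). Letting $\|\eta\|_{L^2}\to0$ proves the density.
\end{proof}

\subsection{Almost periodicity}

A function $\mu\in L^2_{\rm loc}(\R)$ is \emph{Stepanov almost periodic} if $y\mapsto\mu(y+\cdot)$ is a Bohr almost periodic function with values in $L^2(0,a)$. We use three known results.

\emph{(a) Weyl theory} \cite[Section 2, (1.3) and Theorem 1.2]{CG02}. Multiplying $\Psi_2$ by $-i$ turns \eqref{dirac} into a Dirac system in normal form with spectral parameter $iz$. For $\re z>0$ there are solutions $\Psi^r$ and $\Psi^l$, unique up to a factor, that are square integrable near $+\infty$ and $-\infty$ respectively. The functions $t_*(y,z)=z\Psi^*_2(y)/\Psi^*_1(y)$, for $*=r,l$, are holomorphic in $z$ and real for real $z$. They satisfy $\re(t_r/z)<0<\re(t_l/z)$, and $t_l/z\to1$ as $z\to+\infty$. The pair $t_r(0,\cdot)$, $t_l(0,\cdot)$ determines $\mu$.

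\emph{(b) Asymptotics} (see \cite{GK14}). For fixed $y$, as $|z|\to\infty$,
\[
T(y,z)=\begin{pmatrix}\cosh az&\sinh az\\ \sinh az&\cosh az\end{pmatrix}+o\bigl(e^{a|\re z|}\bigr).
\]

\emph{(c) The Sodin--Yuditskii theorem} \cite{SY97}. A compact set $E\subset\R$ is called homogeneous if there is $c>0$ such that $|E\cap(\zeta-\varepsilon,\zeta+\varepsilon)|\ge c\varepsilon$ for all $\zeta\in E$ and $0<\varepsilon<\operatorname{diam}E$. Let $J$ be a Jacobi matrix on $\ell^2(\mathbb Z)$ with homogeneous spectrum $E$. Suppose that the diagonal entries of its resolvent have purely imaginary boundary values almost everywhere on $E$. Then the shifts of $J$ form a precompact set in the operator norm.

\medskip
Let $(\mu,w)$ solve \eqref{back} on $\R$, and put $\M(y,z)=T(y,z)^{-1}N(y,z)$. Both $T$ and $N$ solve \eqref{lax}, so $\partial_y\M=L\M-\M L$. Hence $\Delta=\operatorname{tr}\M$ does not depend on $y$. With $\lambda=z^2$ we have $\det\M=\rho^2-\lambda$. We set
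\[
h(y,\lambda)=\frac{\M_{12}}{z}=T_{22}-\rho e^{-w}\frac{T_{12}}{z},\qquad \delta(\lambda)=\Delta^2-4(\rho^2-\lambda).
\]
The functions $T_{11},T_{22},T_{12}/z,T_{21}/z$ are entire in $\lambda$ and real for real $\lambda$. So are $h$, $\Delta$ and $\delta$.

\begin{lemma}\label{L.weyl}
Let $(\mu,w)$ solve \eqref{back} on $\R$ with $w$ bounded, and let $\re z>0$. For $*=r,l$, the vector $N(y,z)\Psi^*(y)$ is a multiple of $\Psi^*(y+a)$. Moreover,
\begin{equation}\label{roots}
h\,(t_l+t_r)=\M_{22}-\M_{11},\qquad h^2(t_l-t_r)^2=\delta ,
\end{equation}
and $\M(y,z)$ is a scalar matrix whenever $h(y,z^2)=0$.
\end{lemma}

\begin{proof}
By \eqref{lax} for $N$, the function $y\mapsto N(y-a,z)\Psi^*(y-a)$ solves \eqref{dirac}. As $N$ is bounded in $y$, it is square integrable at the same end as $\Psi^*$, and so it is a multiple of $\Psi^*$. Hence $\Psi^r(y)$ and $\Psi^l(y)$ are linearly independent eigenvectors of $\M(y,z)$. The eigenvalues are $\M_{11}+ht_r$ and $\M_{11}+ht_l$. Their sum and difference give the remaining claims.
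\end{proof}

\begin{lemma}\label{L.spec}
Let $\mu$ be balanced. Then $h(0,0)<0$, and
\[
\Sigma:=\{\lambda\le0:\delta(\lambda)\le0\}=(-\infty,\lambda^*]\setminus\bigcup_{j\ge1}(\lambda_j^-,\lambda_j^+),
\]
where $0\ge\lambda^*>\lambda_1^+\ge\lambda_1^->\lambda_2^+\ge\lambda_2^->\cdots$ and $\sqrt{-\lambda_j^\pm}=(j+\frac12)\pi/a+o(1)$.
\end{lemma}

\begin{proof}
Take $y=0$. The zeros of $h$ are the eigenvalues of the regular Sturm--Liouville problem
\[
(e^{2g}u')'=\lambda e^{2g}u,\qquad u(0)=0,\qquad u'(a)=\rho e^{-w(0)}u(a).
\]
They are real and simple zeros $\lambda_0>\lambda_1>\cdots$. The $j$th eigenfunction has $j$ zeros in $(0,a)$, so $T_{12}/z$ has sign $(-1)^j$ at $\lambda_j$. For $\lambda\ge0$, a nonzero solution with $u(0)=0$ has no other zero, so $\lambda_1<0$. By \eqref{TN}, $\kappa^2$ is a zero of $h$, so $\lambda_0=\kappa^2$. By (b), $h>0$ for large positive $\lambda$. It follows that $h(0,0)<0$.

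At $\lambda_j$ with $j\ge1$, the matrix $\M$ is triangular with positive determinant, and
\[
\M_{11}=\rho e^{w}T_{22}-zT_{12}=(\rho^2-\lambda_j)\,T_{12}/z .
\]
So $\delta(\lambda_j)\ge0$, and $\Delta(\lambda_j)$ has sign $(-1)^j$. At $z=0$ we have
\begin{equation}\label{Mzero}
\M(y,0)=\rho\,\operatorname{diag}(e^{-\gamma},e^{\gamma}),
\end{equation}
so $\delta(0)\ge0$ and $\Delta(0)>0$. Thus $\Delta$ vanishes, and $\delta$ is negative, somewhere between any two consecutive terms of the sequence $0,\lambda_1,\lambda_2,\dots$

By (b),
\[
h=\cosh az+o\bigl(e^{a|\re z|}\bigr),\qquad \delta=4\lambda\bigl(\cosh^2az+o(e^{2a|\re z|})\bigr).
\]
For large $n$, Rouch\'e's theorem shows that the disc $|\lambda|<(n\pi/a)^2$ contains exactly $n$ zeros of $h$ and $2n+1$ zeros of $\delta$. Also $\delta(-(n\pi/a)^2)<0$.

We can locate all these zeros of $\delta$. By \eqref{roots} there is a double zero at $\kappa^2$. The signs found above give at least one zero in $(\lambda_1,0]$ to the right of a point where $\delta<0$. They also give at least two zeros, counted with multiplicity, between the points with $\delta<0$ on either side of each of $\lambda_1,\dots,\lambda_{n-1}$. This makes $2+1+2(n-1)=2n+1$ zeros, so there are no others, and $\Sigma$ has the stated form.

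For large $j$ the same count places $\sqrt{-\lambda_j^\pm}$ in $(j\pi/a,(j+1)\pi/a)$. Their asymptotics follow from $\delta(-\xi^2)=-4\xi^2(\cos^2a\xi+o(1))$.
\end{proof}

For a balanced drift put $w_n=w(na)$ and $r_n=e^{w_n}+e^{-w_{n-1}}$. Let $J=J(w)$ be the Jacobi matrix on $\ell^2(\mathbb Z)$ with zero diagonal and
\[
J_{n,n+1}=J_{n+1,n}=(r_nr_{n+1})^{-1/2}.
\]

\begin{lemma}\label{L.jacobi}
Let $\mu$ be balanced. The shifts of $J$ form a precompact set in the operator norm. Moreover, $J$ together with $\rho$ and $\gamma$ determines $w$.
\end{lemma}

\begin{proof}
For $\zeta\in\mathbb C\setminus[-1,1]$ let $z=\rho\sqrt{1-\zeta^{-2}}$, with $\re z>0$. The matrices $(\zeta/\rho)N(na,z)$ have determinant $1$. Define vectors $\chi_n$, $n\in\mathbb Z$, by
\[
\chi_0=\Psi^*(0),\qquad \chi_{n+1}=(\zeta/\rho)\,N(na,z)\chi_n ,
\]
and let $f^*_n$ be the first component of $\chi_n$. By Lemma \ref{L.weyl}, $\chi_n$ is a nonzero multiple of $\Psi^*(na)$. Therefore
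\begin{equation}\label{ratios}
\frac{f^*_{n+1}}{f^*_n}=\zeta\Bigl(e^{w_n}+\frac{t_*(na,z)}{\rho}\Bigr),\qquad \frac{f^*_{n-1}}{f^*_n}=\zeta\Bigl(e^{-w_{n-1}}-\frac{t_*(na,z)}{\rho}\Bigr).
\end{equation}
Adding these gives $f^*_{n+1}+f^*_{n-1}=\zeta r_nf^*_n$. That is, $\psi^*_n=\sqrt{r_n}f^*_n$ solves $J\psi=\zeta\psi$.

For large real $\zeta$ we have $t_r<0<t_l$, and $w$ is bounded. So \eqref{ratios} shows that $\psi^r$ decays geometrically at $+\infty$ and $\psi^l$ at $-\infty$. The diagonal resolvent entries $G_n=(J-\zeta)^{-1}_{nn}$ are therefore
\[
G_n(\zeta)=\frac{\rho\,r_n}{\zeta\,(t_r-t_l)(na,z)} .
\]
By analytic continuation this holds on $\mathbb C\setminus[-1,1]$, and $J$ has no spectrum there. By \eqref{roots},
\[
G_n(\zeta)^2=\frac{\rho^2r_n^2\,h(na,\lambda)^2}{\zeta^2\,\delta(\lambda)},\qquad \lambda=\rho^2(1-\zeta^{-2}).
\]
Let $E$ consist of $0$ and the real $\zeta\neq0$ with $\lambda\in\Sigma$. On $[-1,1]\setminus E$ we have $\delta>0$, so every $G_n$ has locally bounded real boundary values. Almost everywhere on $E$ we have $\delta<0$, so the boundary values are nonzero and purely imaginary. By Lemma \ref{L.spec}, $E$ is the closure of its interior. Hence $E$ is the spectrum of $J$.

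Again by Lemma \ref{L.spec}, $E\setminus\{0\}$ consists of nondegenerate closed bands that accumulate only at $0$. On each side of $0$ the $j$th band has length comparable to $j^{-2}$, and the adjacent gaps, which may be empty, have length $o(j^{-2})$. So there is $C$ such that every gap is at most $C$ times as long as each neighbouring band.

Let $\zeta\in E$ and $0<\varepsilon<\operatorname{diam}E$, and put $I=(\zeta-\varepsilon,\zeta+\varepsilon)$. If $\zeta$ lies in a band of length at least $\varepsilon$, then $|E\cap I|\ge\varepsilon$. Otherwise every gap that meets $I$ is adjacent to a band contained in $I$, and so $|E\cap I|\ge\varepsilon/(1+2C)$. Thus $E$ is homogeneous, and (c) gives the first claim.

For the second claim, note that $J$ determines the ratios $J_{0,1}\psi_1^*/\psi_0^*=f_1^*/(r_0f_0^*)$ for large real $\zeta$. By \eqref{ratios} and analyticity, $J$ and $\rho$ determine the two functions
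\[
F_*(z)=\frac{\rho e^{w_0}+t_*(0,z)}{r_0},\qquad \re z>0 .
\]
Since $F_l(z)/z\to1/r_0$ as $z\to+\infty$, they determine $r_0$. Now let $z\downarrow0$. By \eqref{roots}, \eqref{Mzero} and $h(0,0)<0$,
\[
t_l+t_r\to-\frac{2\rho\sinh\gamma}{|h(0,0)|},\qquad t_l-t_r\to\frac{2\rho\,|\sinh\gamma|}{|h(0,0)|}.
\]
So $t_l\to0$ if $\gamma\ge0$, and $t_r\to0$ if $\gamma\le0$. In either case we recover $w_0$, and then $t_r(0,\cdot)$ and $t_l(0,\cdot)$. By (a) these determine $\mu$, and \eqref{cons} gives $w$.
\end{proof}

\begin{theorem}\label{T.ap}
For constant volatility, every balanced drift is Stepanov almost periodic. Under the hypotheses of Theorem \ref{T.class}(ii) it is Bohr almost periodic.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the closure of $\{w(\cdot+na):n\in\mathbb Z\}$ under locally uniform convergence. By Theorem \ref{T.class}(i), $w$ is bounded in $H^1$ uniformly over windows. So $w$ is uniformly continuous and $\mathcal H$ is compact.

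Suppose that translates of $w$ converge locally uniformly to $\tilde w$. The corresponding drifts then converge weakly in $L^2_{\rm loc}$ to $\tilde\mu=\rho\sinh\tilde w-\tilde w'/2$. Their primitives converge locally uniformly, and hence so do the solutions of $(e^{2g}u')'=\kappa^2e^{2g}u$. So \eqref{back} and \eqref{TN} pass to the limit, and $\tilde\mu$ is balanced with the same $\rho$ and $\gamma$.

Give Jacobi matrices the topology of entrywise convergence. The map $\tilde w\mapsto J(\tilde w)$ is continuous on $\mathcal H$, and it is injective by Lemma \ref{L.jacobi}. Its inverse is therefore uniformly continuous. So for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for $\tilde w,\hat w\in\mathcal H$,
\[
\|J(\tilde w)-J(\hat w)\|<\varepsilon'\quad\Longrightarrow\quad\max_{[0,a]}|\tilde w-\hat w|<\varepsilon .
\]
Translation by $a$ corresponds to the shift of $J$, which preserves the norm. So the same conclusion holds on all of $\R$. By Lemma \ref{L.jacobi}, the functions $w(\cdot+na)$ form a precompact set in the supremum norm. As $w$ is uniformly continuous, it is Bohr almost periodic.

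Let $\mathcal H'$ be the uniform closure of all translates of $w$. On this compact set, $\mathcal E$ is invariant under translation and lower semicontinuous. Translations are isometries, so every orbit is dense in $\mathcal H'$. Hence $\mathcal E$ is constant on $\mathcal H'$. The map $\tilde w\mapsto\tilde\mu|_{(0,a)}$ is weakly continuous into $L^2(0,a)$, and by \eqref{cons} its norm is continuous. It is therefore continuous. Composing it with the almost periodic map $y\mapsto w(y+\cdot)$ proves the first assertion.

The second follows because a uniformly continuous Stepanov almost periodic function is the uniform limit of its local averages, and these are Bohr almost periodic.
\end{proof}

\section{Case study}\label{sec4}

Throughout this section $\sigma=1$.

\subsection{Mean-reverting drifts}

By Theorem \ref{T.ap}, a balanced drift that has a finite or infinite limit at one end of the line is constant. The two examples of \cite{Zhu22} are
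\[
\mu(x)=-\theta x\qquad\text{and}\qquad\mu(x)=\nu(e^{-2lx}-1),
\]
with positive constants $\theta,\nu,l$. Both satisfy $x\mu(x)\le0$, which implies Assumption \ref{A.2}. Both are nonconstant and have limits at infinity. In the model $U=X-D+R$, therefore, no double barrier strategy is optimal for either of them, whatever $q$, $\varphi$ and the initial surplus may be.

\subsection{Diffusions with an elliptic drift}

Let $\sn,\cn,\dn$ be the Jacobi elliptic functions with modulus $k\in(0,1)$ and quarter period $K$, and let
\[
X_t=x+\int_0^tk\sn(X_s)\,ds+B_t .
\]
The drift is bounded, so Assumption \ref{A.2} holds.

\begin{proposition}
For every $q>0$ and every integer $n\ge1$ there is $a_n\in(4nK,(4n+2)K)$ such that $\pi_{a_n}$ is optimal at the cost
\[
\varphi_n=\Bigl(1-\frac{2q}{\rho(a_n)^2}\Bigr)^{-1/2},\qquad\text{where}\quad\rho(a)=\frac{\cn(a/2)\dn(a/2)}{2\sn(a/2)} .
\]
The costs $\varphi_n$ are strictly increasing in $n$.
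\end{proposition}

\begin{proof}
On the stated interval $\rho(a)$ is positive. It tends to $\infty$ at the left end and to $0$ at the right end. Put $u=y+a/2$ and $\xi=k\sn(a/2)\sn u$. The addition formula reads
\[
\sn(u\pm a/2)=\frac{\sn u\,\cn(a/2)\dn(a/2)\pm\sn(a/2)\cn u\,\dn u}{1-\xi^2}.
\]
It shows that $\mu=k\sn$ and the bounded function $w=2\operatorname{artanh}\xi$ solve \eqref{back} with $\rho=\rho(a)$. At $y=-a/2$ both $w$ and $\int_y^{y+a}\mu$ vanish, so $\gamma=0$.

At this point $h(-a/2,\kappa^2)=T_{22}-\rho(a)T_{12}/\kappa$. The entries of $T(-a/2,\kappa)$ are positive and continuous in $a$ on the closed interval. So $h$ is negative near the left end and positive near the right end, and it vanishes at some $a_n$.

For $a=a_n$, Lemma \ref{L.weyl} shows that $\M(-a/2,\kappa)=cI$ for some $c$. Since $\partial_y\M=L\M-\M L$, we get $N(y,\kappa)=cT(y,\kappa)$ for all $y$. Comparing off-diagonal entries and determinants gives $c>0$ and $c^2=\rho^2-2q$. By \eqref{entries} and $\gamma=0$, we have $Z(y,y+a_n)=\rho/c=\varphi_n$ for all $y$, and Proposition \ref{P.crit} applies. Finally, $\varphi_n=Z(0,a_n)$ is strictly increasing in $n$.
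\end{proof}

Thus the interval of costs in Theorem \ref{T.rigid}(ii) cannot be replaced by an arbitrary infinite set of costs.

\end{document}
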